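# Accelerated Stochastic Mirror Descent without Independence: From Multiscale Dynamics to Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated stochastic mirror descent converges at the rate $O(L/K^2+\sigma/\sqrt K)$ when each gradient error has conditional mean zero. We determine how far this hypothesis can be weakened. Suppose only that the sum of any $\ell$ consecutive errors has a conditional mean of size at most $\omega(\ell)$. By tying the dual variable to its past averages on all dyadic time scales, we obtain the classical bounds, in continuous and in discrete time, with $\sigma$ replaced by $\sigma+\sum_{2^j\le K}2^{-j/2}\omega(2^j)$. The discrete-time bound is optimal for every concave $\omega$, so the classical rate survives exactly when this series converges. We also find the minimax rate when the sums themselves are bounded by $\omega$. Its order is $\log K/\sqrt K$ for $\omega(\ell)=\sqrt\ell$ and $K^{-4/5}$ for bounded $\omega$.

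## 1 INTRODUCTION

The problem studied here is

$$\min_{x\in\mathcal X}f(x),\tag{1.1}$$

where $f$ is convex, $\mathcal X\subset\mathbb R^d$ is convex and compact, and $x^*$ is a minimizer. An algorithm that queries a point $u_k$ receives $g_k=\nabla f(u_k)+\xi_k$, where $\xi_k$ is the gradient error.

Xu, Wang and Gu (2018) model accelerated stochastic mirror descent by a differential equation driven by Brownian motion. For a diffusion coefficient of size $t^q$, their Theorem 4.1 gives the rate $O(t^{-2}+t^{q-1/2})$. For $L$-smooth $f$ and independent samples of variance $\sigma^2$, their Theorem 5.6 shows that a discretization has the rate of Lan (2012), which reads

$$\mathbb E[f(x_K)-f(x^*)]=O\Big(\frac{LD^2}{K^2}+\frac{\sigma D}{\sqrt K}\Big),\tag{1.2}$$

where $D$ measures the size of $\mathcal X$. In high dimension, (1.2) is optimal under these hypotheses.

Both theorems rely on the errors having conditional mean zero. This fails for correlated data, periodic disturbances and rounding with error feedback. In such cases a single error can be entirely predictable, although the errors still cancel over time. We measure this cancellation by a function $\omega$ such that

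$$\big\|\mathbb E[\xi_{s+1}+\dots+\xi_{s+\ell}\mid\mathcal F_s]\big\|_{L^2}\le\omega(\ell).\tag{1.3}$$

Independent samples have $\omega=0$.

The usual remedy for dependence is to average $b$ calls at each query point and treat the remainder as a bias. This leads to the terms $LD^2b^2/K^2+D\omega(b)/b$, which give only $K^{-2/5}$ when $\omega(\ell)=\sqrt\ell$. We show that a different dynamics does better, and that its dependence on $\omega$ is the best possible.

**Contributions.**

- We extend the convergence rates of Xu, Wang and Gu to all errors satisfying (1.3). In discrete time, (1.2) holds with $\sigma$ replaced by $\sigma+\sum_{2^j\le K}2^{-j/2}\omega(2^j)$. The accelerated term is unchanged and no logarithm is lost (Theorems 4.1 and 5.1).
- We give a variant for errors whose sums are small without conditioning, and a variant that needs no knowledge of the noise (Theorems 5.4 and 5.6).
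- We prove that the bounds of Theorems 5.1 and 5.4 are optimal up to universal constants, for every concave $\omega$ and among all randomized algorithms (Theorem 6.1).

Section 2 discusses earlier work and Section 3 sets up the tools. Sections 4 and 5 treat continuous and discrete time. Section 6 contains the lower bounds and Section 7 concludes.

**Notation.** Capital letters such as $Y_t$ denote paths and lower case letters such as $y_k$ denote sequences. A sequence is identified with the step function $Y_t=y_{\lceil t\rceil}$. We fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$ and write $\|\xi\|_{L^2}=(\mathbb E\|\xi\|_*^2)^{1/2}$. The horizon is $K=2^J$.

## 2 RELATED WORK

Stochastic mirror dynamics were studied by Mertikopoulos and Staudigl (2018) and, with acceleration, by Krichene and Bartlett (2017) and Xu, Wang and Gu (2018). Recent extensions allow heavy tails (Cauvin and Mertikopoulos, 2026; Liu, 2026), which relaxes the moment condition on the errors. For biased errors, d'Aspremont (2008) showed that a bias of size $\delta$ costs an accelerated method $O(\delta D)$. This corresponds to $\omega(\ell)=\delta\ell$ in (1.3).

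For mixing data, Duchi et al. (2012) analyzed mirror descent without acceleration. Recent work on mirror descent with dependent observations includes Paul and Bhatnagar (2026) and Fort, Juditsky and Liang (2026). The accelerated methods of Beznosikov et al. (2023) and Solodkin et al. (2024) assume a uniformly ergodic Markov chain, and the mixing time enters their accelerated term. Anantharam and Borkar (2012) studied stochastic approximation under long-range dependence asymptotically. The hypotheses closest to ours are those of Lu, Meng and De Sa (2022) and Koloskova et al. (2023), who control errors over windows in order to analyze Euclidean stochastic gradient descent. We know of no earlier matching upper and lower bounds for a general $\omega$.

Several ingredients come from elsewhere.

- The series $\sum_j2^{-j/2}\omega(2^j)$ appears in the central limit theorem of Maxwell and Woodroofe (2000) and the maximal inequality of Peligrad and Utev (2005). Dyadic chaining goes back to Rademacher and Menshov.
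- Pulling iterates toward an anchor is a device from variance reduction (Allen-Zhu, 2017; Carmon et al., 2019). Alacaoglu and Malitsky (2022) use a dual block average as the anchor. We use such anchors on all scales at once.
- Our primal updates follow Tseng (2008) and Lan (2012). The treatment of growing weights follows Fang et al. (2020), and the adaptive rule follows Bach and Levy (2019) and Ene et al. (2021).
- The lower bound builds on the chain functions of Nemirovski and Yudin (1983), their smoothing (Guzmán and Nemirovski, 2015), and random rotations (Woodworth and Srebro, 2016). Arjevani et al. (2020) proved lower bounds for a single delay.

## 3 PRELIMINARIES

### 3.1 Mirror Map and Anchors

Let $h$ be continuous and $1$-strongly convex on $\mathcal X$, and let $h^*(y)=\max_{x\in\mathcal X}\{\langle y,x\rangle-h(x)\}$. The maximizer is $\nabla h^*(y)$. In place of the Bregman divergence we use the Fenchel coupling $F(x,y)=h(x)+h^*(y)-\langle y,x\rangle$, which is convex in $y$. If $z=\nabla h^*(y)$, then for all $x\in\mathcal X$ and all $w$,

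$$F(x,y)\ge\tfrac12\|x-z\|^2,\qquad\langle w-y,z-x\rangle=F(x,w)-F(x,y)-F(z,w).\tag{3.1}$$

The inequality is strong convexity of $h-\langle y,\cdot\rangle$ at its minimizer. The identity follows from $h(z)+h^*(y)=\langle y,z\rangle$.

For $0\le j\le J$, the *blocks of level $j$* are the intervals $(m2^j,(m+1)2^j]\subset(0,K]$ with $m$ an integer. Given a filtration, $\mathcal F_I$ denotes the $\sigma$-field at the left endpoint of a block $I$.

Let $Y_t$ be a dual path, let $Z_t=\nabla h^*(Y_t)$, and let $\bar Y_I$ be the average of $Y$ over $I$. Each block carries a weight $\beta_I\ge0$, and the weights are nondecreasing in time on each level. The first block of each level has *anchor* $W_I=0$. The block $I^+$ that follows $I$ on the same level has anchor

$$W_{I^+}=\frac{\beta_I}{\beta_{I^+}}\bar Y_I,\tag{3.2}$$

with $0/0=1$. For constant weights, this is the average over the preceding block. Define the *restoring force* and the *deviation* by

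$$\Pi_t=\sum_{I\ni t}\frac{\beta_I}{|I|}(W_I-Y_t),\qquad r_I=\frac1{|I|}\int_I\|Z_t-\nabla h^*(W_I)\|^2\,\mathrm dt.$$

### 3.2 Assumptions and Propositions

**Assumption 3.1.** $f$ is convex and differentiable, and $\|\nabla f(x)-\nabla f(x')\|_*\le L\|x-x'\|$ on $\mathcal X$, where $L>0$.

**Assumption 3.2.** $\max_{\mathcal X}h-\min_{\mathcal X}h\le D^2$, where $D>0$.

With $z_0=\nabla h^*(0)$, this gives $F(x,0)\le D^2$ and $\|x-z_0\|\le\sqrt2D$ on $\mathcal X$. In the notation of Xu, Wang and Gu, one may take $D_h(\cdot,x_0)/\mu_h$ as $h$, with $D^2=M_{h,\mathcal X}/\mu_h$. Their quadratic upper bound on the Bregman divergence is not needed.

In the next two assumptions, $\omega$ is nonnegative and nondecreasing, and the errors are adapted to a filtration $(\mathcal F_s)$. They may depend on the queries in any way.

**Assumption 3.3.** $\|\xi_k\|_{L^2}\le\sigma$, and (1.3) holds whenever $0\le s<s+\ell\le K$. In continuous time, $s$ and $\ell$ are real and the sum is replaced by $\int_s^{s+\ell}\xi_t\,\mathrm dt$.

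**Assumption 3.4.** $\|\xi_{s+1}+\dots+\xi_{s+\ell}\|_{L^2}\le\omega(\ell)$ whenever $0\le s<s+\ell\le K$.

Assumption 3.4 implies Assumption 3.3 with $\sigma=\omega(1)$. Put $\sigma_{-1}=\sigma$ and, for $0\le i,j\le J$,

$$\sigma_j=2^{-j/2}\omega(2^j),\qquad\rho_j=\sigma_j+\sqrt2\,\sigma_{j-1},\qquad\Gamma_i=\sum_{j=i}^J\sigma_j,\qquad\Gamma=\sigma+\Gamma_0.$$

Then

$$\sigma_J+\sum_{j=0}^J\rho_j\le(1+\sqrt2)\Gamma.\tag{3.3}$$

The following propositions are proved in Appendix B, under Assumption 3.2. The first says that each level of anchors contributes a negative term proportional to its deviations. The second bounds the effect of the errors by the same deviations.

**Proposition 3.5.** If $\beta_{\rm last}$ is the weight of the last block of level $j$, then

$$\sum_{|I|=2^j}\frac{\beta_I}{|I|}\int_I\langle W_I-Y_t,Z_t-x^*\rangle\,\mathrm dt\le\beta_{\rm last}D^2-\frac12\sum_{|I|=2^j}\beta_Ir_I.$$

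**Proposition 3.6.** Suppose that each $W_I$ is $\mathcal F_I$-measurable. Let $\zeta_t$ be a process such that, for every block $I$,

$$\mathbb E\int_0^K\|\zeta_t\|_*^2\,\mathrm dt\le K^3\sigma^2,\qquad\Big\|\mathbb E\Big[\int_I\zeta_t\,\mathrm dt\,\Big|\,\mathcal F_I\Big]\Big\|_{L^2}\le K\omega(|I|).\tag{3.4}$$

Then, with $m_j=(\mathbb E\sum_{|I|=2^j}r_I)^{1/2}$,

$$\mathbb E\int_0^K\langle\zeta_t,x^*-Z_t\rangle\,\mathrm dt\le K^{3/2}\Big(\sqrt2D\sigma_J+\sum_{j=0}^J\rho_jm_j\Big).$$

Under Assumption 3.3, condition (3.4) holds for $\zeta_t=t\xi_t$ in continuous time and for $\zeta_k=k\xi_k$ in discrete time.

Except in Section 5.3, every block of level $j$ receives the weight

$$\beta_j=\frac{K^{3/2}\rho_j}{\sqrt2D}.\tag{3.5}$$

When the two propositions are added, level $j$ then contributes $\beta_j(D^2-m_j^2/2+\sqrt2Dm_j)\le2\beta_jD^2$. By (3.3),

$$\mathbb E\int_0^K\langle\Pi_t-\zeta_t,Z_t-x^*\rangle\,\mathrm dt\le(2+\sqrt2)K^{3/2}D\Gamma.\tag{3.6}$$

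## 4 THE PROPOSED CONTINUOUS-TIME DYNAMICS

### 4.1 Accelerated Dynamics with Multiscale Anchors

We allow both a Brownian error and a general error $\xi_t$, and add the restoring force to the dual equation. For a constant $\alpha>0$, the dynamics is

$$\begin{cases}\mathrm dX_t=\dfrac2t(Z_t-X_t)\,\mathrm dt,\qquad Z_t=\nabla h^*(Y_t),\\[1ex]\alpha\,\mathrm dY_t=-t\big[(\nabla f(X_t)+\xi_t)\,\mathrm dt+\Sigma_t\,\mathrm dB_t\big]+\Pi_t\,\mathrm dt,\end{cases}\tag{4.1}$$

with $Y_0=0$. The first equation means $X_t=2t^{-2}\int_0^tsZ_s\,\mathrm ds$. Here $B_t$ is a standard Brownian motion for the filtration, $\xi_t$ and $\Sigma_t$ are progressively measurable, and $\Sigma_t$ is bounded.

Errors that cancel over windows of length $2^j$ can do harm by correlating with the motion of $Z_t$ inside those windows. The anchors of level $j$ damp that motion.

### 4.2 Convergence Rate of the Dynamics

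**Theorem 4.1.** Let $f$ be convex and continuously differentiable, let $h^*$ be twice continuously differentiable, and let Assumptions 3.2 and 3.3 hold. Consider a continuous adapted solution of (4.1) with weights (3.5). If $\operatorname{tr}(\Sigma_t^\top\nabla^2h^*(Y_t)\Sigma_t)\le v_t^2$ for a deterministic function $v$, then

$$\mathbb E[f(X_K)-f(x^*)]\le\frac{2\alpha D^2}{K^2}+\frac1{\alpha K^2}\int_0^Kt^2v_t^2\,\mathrm dt+\frac{7D\Gamma}{\sqrt K}.$$

**Remark 4.2.** For $v_t=t^q$ with $0\le q<1/2$, the best choice of $\alpha$ makes the first two terms $O(DK^{q-1/2})$. This is the rate of Xu, Wang and Gu (2018), who treat $\xi=0$. The theorem shows that this rate persists under any additional error with $\Gamma=O(K^q)$.

*Proof of Theorem 4.1.* We use the Lyapunov function

$$\mathcal E_t=\frac{t^2}2\big(f(X_t)-f(x^*)\big)+\alpha F(x^*,Y_t).$$

By convexity, the derivative of the first term is

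$$t\big[f(X_t)-f(x^*)+\langle\nabla f(X_t),Z_t-X_t\rangle\big]\le t\langle\nabla f(X_t),Z_t-x^*\rangle.$$

The gradient of $F(x^*,\cdot)$ at $Y_t$ is $Z_t-x^*$. Itô's formula therefore gives

$$\mathrm d\mathcal E_t\le\langle\Pi_t-t\xi_t,Z_t-x^*\rangle\,\mathrm dt+\frac{t^2v_t^2}{2\alpha}\,\mathrm dt-t\langle Z_t-x^*,\Sigma_t\,\mathrm dB_t\rangle.$$

The stochastic integral has a bounded integrand, so its mean is zero. Integrating and using $\mathcal E_0\le\alpha D^2$, $F\ge0$ and (3.6), we obtain

$$\frac{K^2}2\,\mathbb E[f(X_K)-f(x^*)]\le\alpha D^2+\frac1{2\alpha}\int_0^Kt^2v_t^2\,\mathrm dt+(2+\sqrt2)K^{3/2}D\Gamma.$$

The claim follows because $2(2+\sqrt2)<7$. □

## 5 THE PROPOSED DISCRETE-TIME ALGORITHMS

We discretize (4.1) explicitly in the gradient and implicitly in the restoring force. The force is affine in the dual variable, so the implicit step has a closed form. The proofs for this section are in Appendix A.

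### 5.1 Discretization with Multiscale Anchors

**Algorithm 1** (Anchored Accelerated Mirror Descent)

Set $y_0=0$, $x_0=z_0$ and $w^0=\dots=w^J=0$, and take the weights (3.5). For $k=1,\dots,K$:

1. Query $g_k$ at $u_k=\frac{k-1}{k+1}x_{k-1}+\frac2{k+1}z_{k-1}$.
2. Set $\displaystyle y_k=\frac{2Ly_{k-1}+\sum_j2^{-j}\beta_jw^j-kg_k}{2L+\sum_j2^{-j}\beta_j}$.
3. Set $z_k=\nabla h^*(y_k)$ and $x_k=\frac{k-1}{k+1}x_{k-1}+\frac2{k+1}z_k$.
4. For each $j$ such that $2^j$ divides $k$, replace $w^j$ by the average of $y_{k-2^j+1},\dots,y_k$.

Each iteration uses one gradient and one mirror map, and the algorithm stores $O(\log K)$ vectors. Step 2 is equivalent to

$$kg_k=2L(y_{k-1}-y_k)+\Pi_k.\tag{5.1}$$

**Theorem 5.1.** Under Assumptions 3.1, 3.2 and 3.3, Algorithm 1 satisfies

$$\mathbb E[f(x_K)-f(x^*)]\le\frac{4LD^2}{K^2}+\frac{7D}{\sqrt K}\Big(\sigma+\sum_{j=0}^J\frac{\omega(2^j)}{2^{j/2}}\Big).$$

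**Remark 5.2.** The case $\omega=0$ is (1.2). The same rate holds whenever

$$\sum_{\ell\ge1}\ell^{-3/2}\omega(\ell)<\infty,\tag{5.2}$$

for example when $\omega(\ell)=\sigma\ell^H$ with $H<1/2$.

The horizon need not be known. If the algorithm is run afresh with $K=1,2,4,\dots$, then after $k$ calls the last completed run has $K>k/4$. The bound therefore holds at every $k$, with constants $64$ and $14$.

Theorem 5.1 has a counterpart stated in terms of the data. Let $\xi_k=\Xi_k(u_k)$, where $\Xi_k(x)$ is the gradient error that the $k$-th data point would produce at $x$. Suppose that for all $s\ge0$, $r\ge1$ and $\mathcal F_s$-measurable points $v,v'\in\mathcal X$,

$$\|\Xi_{s+1}(v)\|_{L^2}\le\sigma,\qquad\|\mathbb E[\Xi_{s+r}(v)\mid\mathcal F_s]\|_{L^2}\le\varphi(r),$$

$$\|\mathbb E[\Xi_{s+r}(v)-\Xi_{s+r}(v')\mid\mathcal F_s]\|_{L^2}\le\psi(r)\operatorname{ess\,sup}\|v-v'\|.$$

**Corollary 5.3.** Let Assumptions 3.1 and 3.2 hold and put $\Psi=\sum_{r\le K}\psi(r)$. Algorithm 1, tuned with $\omega(\ell)=\sum_{r\le\ell}\varphi(r)+6D\Psi\ell/K$, satisfies

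$$\mathbb E[f(x_K)-f(x^*)]=O\Big(\frac{LD^2}{K^2}+\frac D{\sqrt K}\Big(\sigma+\sum_{r\le K}\frac{\varphi(r)}{\sqrt r}\Big)+\frac{D^2\Psi}K\Big).$$

Independent data have $\varphi=\psi=0$. The rate $1/\sqrt K$ is retained as soon as $\varphi$ and $\psi$ decay like $r^{-a}$ for some $a>1/2$.

### 5.2 Discretization with Repeated Queries

Under Assumption 3.4, repeating a query removes the finest scales from the bound.

**Algorithm 2.** Choose $i\in\{0,\dots,J\}$ and put $b=2^i$. Run Algorithm 1 for $K/b$ iterations with noise parameters $\omega(b)/b$ and $\ell\mapsto\omega(b\ell)/b$. As $g_k$, use the average of $b$ consecutive calls at $u_k$.

**Theorem 5.4.** Let Assumptions 3.1, 3.2 and 3.4 hold, and define

$$\mathcal R_K=\min_{0\le i\le J}\Big\{\frac{4^iLD^2}{K^2}+\frac D{\sqrt K}\sum_{j=i}^J\frac{\omega(2^j)}{2^{j/2}}\Big\}.\tag{5.3}$$

With the minimizing $i$, Algorithm 2 makes $K$ calls and has expected gap at most $14\mathcal R_K$.

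**Remark 5.5.** Let $\omega(\ell)=\sigma\ell^H$ and $e_K=\sigma DK^{H-1}$. Balancing the two terms in (5.3) gives, with constants depending only on $H$,

$$\mathcal R_K\asymp\frac{LD^2}{K^2}+\begin{cases}e_K,&1/2<H\le1,\\ e_K\log(2+LD^2/e_K),&H=1/2,\\ e_K+(LD^2)^{\frac{1-2H}{5-2H}}\,e_K^{\frac4{5-2H}},&0\le H<1/2.\end{cases}$$

For fixed $L,D,\sigma$ and every $H<1$, this is polynomially faster than the rate $K^{-2(1-H)/(3-H)}$ obtained by treating the averaged error as a bias. The theorem also covers deterministic errors, for which it is a worst-case guarantee.

### 5.3 Discretization with Adaptive Weights

The deviations $r_I$ are observable, so they can be used to set the weights.

**Algorithm 3.** Run Algorithm 1 with initial weight $L/(J+1)$ on every level. At the end of each block $I$, set

$$\beta_{I^+}=\beta_I\Big(1+\frac{r_I}{4D^2}\Big)$$

and replace the anchor update in Step 4 by (3.2).

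**Theorem 5.6.** Under Assumptions 3.1, 3.2 and 3.3, Algorithm 3 satisfies

$$\mathbb E[f(x_K)-f(x^*)]\le\frac{8LD^2}{K^2}+\frac{20D\Gamma}{\sqrt K}\sqrt{\log\Big(e+\frac{9K^2\Gamma}{LD}\Big)}.$$

Thus one algorithm, which uses neither $\sigma$ nor $\omega$, matches Theorem 5.1 up to the square root of a logarithm.

## 6 LOWER BOUNDS

Let $\mathcal X$ be the Euclidean ball of radius $\sqrt2D$ about the origin, with $h=\frac12\|\cdot\|_2^2$. We consider arbitrary randomized algorithms that make $K$ gradient queries in $\mathcal X$ and return a point $\hat x\in\mathcal X$.

**Theorem 6.1.** There is a universal constant $c>0$ with the following property. Let $L,D>0$ and $K=2^J$. Let $\omega$ be concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0<\omega(1)\le\sigma$. For all sufficiently large $d$ and every algorithm:

(a) There are $f$ and an oracle satisfying Assumptions 3.1 and 3.3 such that

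$$\mathbb E[f(\hat x)-f(x^*)]\ge c\Big(\frac{LD^2}{K^2}+\frac{D\Gamma}{\sqrt K}\Big).$$

(b) There are $f$ satisfying Assumption 3.1 and an oracle whose errors always satisfy $\|\xi_{s+1}+\dots+\xi_{s+\ell}\|_2\le\omega(\ell)$ such that

$$\mathbb E[f(\hat x)-f(x^*)]\ge c\,\mathcal R_K.$$

**Remark 6.2.** By part (a), condition (5.2) is necessary as well as sufficient for the rate $O(1/\sqrt K)$ over the class in Assumption 3.3.

Part (b) separates optimization from estimation. Under Assumption 3.4, averaging estimates the gradient at a fixed point to accuracy $\omega(K)/K$. Optimization is slower by a factor $\log K$ when $\omega(\ell)=\sqrt\ell$, and by a factor $K^{1/5}$ when $\omega$ is bounded.

## 7 CONCLUSIONS

Anchors on dyadic time scales let accelerated stochastic mirror descent use cancellation among the gradient errors in place of conditional unbiasedness. The resulting bounds contain the classical ones and determine the dimension-free minimax rate for every concave $\omega$. We have not determined whether the logarithmic factor in Theorem 5.6 is necessary, or whether $\mathcal R_K$ can be improved in small dimension.

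## A Proofs of the Discrete-time Results

### A.1 Convergence of Algorithm 1

*Proof of Theorem 5.1.* Let $A_k=k(k+1)/2$ and $\Delta_k=f(x_k)-f(x^*)$. We have $A_kx_k=A_{k-1}x_{k-1}+kz_k$ and $x_k-u_k=\frac2{k+1}(z_k-z_{k-1})$. Write $l_k(x)=f(u_k)+\langle\nabla f(u_k),x-u_k\rangle$. Smoothness gives

$$A_kf(x_k)\le A_{k-1}l_k(x_{k-1})+k\,l_k(z_k)+L\|z_k-z_{k-1}\|^2.$$

Since $l_k\le f$ at $x_{k-1}$ and at $x^*$,

$$A_k\Delta_k-A_{k-1}\Delta_{k-1}\le k\langle\nabla f(u_k),z_k-x^*\rangle+L\|z_k-z_{k-1}\|^2.$$

By (5.1), $k\nabla f(u_k)=2L(y_{k-1}-y_k)+\Pi_k-k\xi_k$. By (3.1),

$$2L\langle y_{k-1}-y_k,z_k-x^*\rangle\le2LF(x^*,y_{k-1})-2LF(x^*,y_k)-L\|z_k-z_{k-1}\|^2.$$

Hence $\mathcal E_k=A_k\Delta_k+2LF(x^*,y_k)$ satisfies $\mathcal E_k-\mathcal E_{k-1}\le\langle\Pi_k-k\xi_k,z_k-x^*\rangle$. Summing gives

$$A_K\Delta_K\le2LD^2+\sum_{k=1}^K\langle\Pi_k-k\xi_k,z_k-x^*\rangle.\tag{A.1}$$

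This inequality holds for any choice of weights. Each anchor is determined by the answers received before its block, so (3.6) applies with the weights (3.5). Take expectations and divide by $A_K\ge K^2/2$. □

*Proof of Corollary 5.3.* The preceding proof uses the errors only through (3.4), whose first condition is immediate here.

The query $u_k$ is a convex combination of $z_0,\dots,z_{k-1}$ with coefficients at most $2k/A_k\le4/k$. Let $v_i$ be the same combination with $z_{i+1},\dots,z_{k-1}$ replaced by $z_0$. Then $v_i$ is $\mathcal F_i$-measurable, $v_{k-1}=u_k$, and $\|v_i-v_{i-1}\|\le6D/k$. For $s<k$,

$$\xi_k=\Xi_k(v_s)+\sum_{i=s+1}^{k-1}\big(\Xi_k(v_i)-\Xi_k(v_{i-1})\big).$$

Conditioning the $i$-th summand first on $\mathcal F_i$ gives

$$\|\mathbb E[k\xi_k\mid\mathcal F_s]\|_{L^2}\le K\varphi(k-s)+6D\Psi.$$

Summing over a block with left endpoint $s$ proves (3.4). Finally, summing geometric series gives

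$$\Gamma_0\le(2+\sqrt2)\Big(\sum_{r\le K}\frac{\varphi(r)}{\sqrt r}+\frac{6D\Psi}{\sqrt K}\Big).\qquad□$$

### A.2 Convergence of Algorithm 2

*Proof of Theorem 5.4.* The averaged errors satisfy Assumption 3.3 for the filtration $(\mathcal F_{bk})_k$, with the parameters used by the algorithm. Their value of $\Gamma$ is

$$\frac{\omega(b)}b+\sum_{j=0}^{J-i}\frac{\omega(b2^j)}{b\,2^{j/2}}=\frac{\sigma_i+\Gamma_i}{\sqrt b}\le\frac{2\Gamma_i}{\sqrt b}.$$

Theorem 5.1 with horizon $K/b$ bounds the expected gap by $4LD^2b^2/K^2+14D\Gamma_i/\sqrt K$. □

### A.3 Convergence of Algorithm 3

*Proof of Theorem 5.6.* Fix a level $j$. Let $\beta_{\rm in}=L/(J+1)$, and let $\beta_{\rm out}$ be the weight produced after its last block. The update rule gives

$$\sum_{|I|=2^j}\beta_Ir_I=4D^2(\beta_{\rm out}-\beta_{\rm in}).$$

The bound in Proposition 3.5 is therefore at most $2D^2\beta_{\rm in}-D^2\beta_{\rm out}$.

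We have $r_I\le8D^2$, and $\log(1+x)\ge x/2$ on $[0,2]$. Hence $\beta_{\rm out}\ge\beta_{\rm in}\exp(\sum_Ir_I/(8D^2))$. With $t=m_j/(4D)$, Jensen's inequality yields

$$\mathbb E\beta_{\rm out}\ge\beta_{\rm in}e^{2t^2}\ge\beta_{\rm in}\,t\,e^{t^2}.$$

The anchors are still $\mathcal F_I$-measurable, so Proposition 3.6 applies. Level $j$ contributes to the expectation of (A.1) at most

$$2D^2\beta_{\rm in}+t\big(4K^{3/2}D\rho_j-D^2\beta_{\rm in}e^{t^2}\big).$$

Let $\Lambda=\log(e+9K^2\Gamma/(LD))$. Since $\rho_j\le\sqrt2\,\Gamma$ and $J+1\le\frac32\sqrt K$, the bracket is negative when $t^2>\Lambda$. The contribution is thus at most $2D^2\beta_{\rm in}+4K^{3/2}D\rho_j\sqrt\Lambda$. Summing over levels, adding the term $\sqrt2K^{3/2}D\sigma_J$ and using (3.3), we get

$$A_K\,\mathbb E\Delta_K\le4LD^2+4(1+\sqrt2)K^{3/2}D\Gamma\sqrt\Lambda.$$

Divide by $A_K\ge K^2/2$. □

### A.4 The Lower Bounds

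*Proof of Theorem 6.1(b).* Write $P_i=4^iLD^2/K^2$ and $Q_i=D\Gamma_i/\sqrt K$. Steps 1–3 show that, for each $i$, an expected gap of $\min\{P_i,Q_i\}/96$ can be forced. The oracle splits the gradient into one part per scale and delays each part by that scale.

*Step 1: the objective.* Fix $i$ and set

$$N=K2^{-i},\quad n_j=2^{j-i},\quad\varepsilon=\min\{P_i/2,\,Q_i/24\},\quad\kappa=\frac{\varepsilon\sqrt N}D,\quad\gamma=\frac\varepsilon{2N}.$$

Take $c_i,\dots,c_J$ from Lemma B.1. They satisfy $\frac14\sum_jc_j\sqrt{n_j}\ge2^{-i/2}\Gamma_i/24\ge\kappa$. Scale them down so that $\frac14\sum_jc_j\sqrt{n_j}=\kappa$.

Let $\mathbf e_m$ denote the standard basis vectors of $\mathbb R^{2N}$. For $1\le p\le N$, define

$$v_p^j=\frac{c_j}{4\sqrt{n_j}}(\mathbf e_p+\dots+\mathbf e_{p+n_j-1}),\qquad v_p=\sum_{j=i}^Jv_p^j.$$

Then $\|v_p^j\|_2=c_j/4$. The nonnegative matrix $V$ with columns $v_p$ has column sums $\kappa$ and row sums at most $\kappa$, so its spectral norm is at most $\kappa$.

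Put $a_p(\theta)=-\langle v_p,\theta\rangle-p\gamma$ and

$$\phi(\theta)=\max_{\lambda\ge0,\ \sum_p\lambda_p=1}\Big\{\sum_p\lambda_pa_p(\theta)-\frac\gamma2\|\lambda\|_2^2\Big\}.$$

The maximizer $\lambda(\theta)$ is the projection of $a(\theta)/\gamma$ onto the simplex. Thus $\phi$ is convex, and $\nabla\phi=-V\lambda$ is Lipschitz with constant $\kappa^2/\gamma=2N^2\varepsilon/D^2\le L$.The projection has the form $\lambda_p=(a_p/\gamma-\tau)_+$ with $\tau\ge\max_pa_p/\gamma-1$. If $\theta_m=0$ for all $m\ge p$, then $a_{p'}\le a_p-\gamma$ for every $p'>p$. Consequently,

$$\theta_m=0\text{ for all }m\ge p\quad\Longrightarrow\quad\lambda_{p'}(\theta)=0\text{ for all }p'>p.\tag{A.2}$$

Let $U$ be a uniformly random $d\times2N$ matrix with orthonormal columns $U_m$, and set $f(x)=\phi(U^\top x)$. Evaluating at the feasible point $(D/\sqrt N)\sum_mU_m$ gives

$$\min_{\mathcal X}f\le-\varepsilon-\gamma.\tag{A.3}$$

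*Step 2: the oracle.* Let

$$\eta=\min\Big\{\frac\gamma{2\kappa},\ \frac{\omega(K)}{2KL\sqrt{2N}}\Big\}.$$

For the $k$-th query $u_k$, obtain $\theta^k$ from $U^\top u_k$ by setting to zero all entries of absolute value at most $\eta$. Define

$$G_k^j=-U\sum_p\lambda_p(\theta^k)v_p^j,\qquad g_k=\sum_{j=i}^JG^j_{k-2^j},$$

with $G_k^j=0$ for $k\le0$. Then

$$\xi_k=\sum_j\big(G^j_{k-2^j}-G^j_k\big)+U\big(\nabla\phi(\theta^k)-\nabla\phi(U^\top u_k)\big).$$

Over $\ell$ consecutive indices, the $j$-th difference telescopes to at most $2\min\{\ell,2^j\}$ terms, each of norm at most $c_j/4$. The final term has norm at most $L\eta\sqrt{2N}$. By Lemma B.1 and concavity, every sequence of queries gives

$$\|\xi_{s+1}+\dots+\xi_{s+\ell}\|_2\le\frac12\sum_jc_j\min\{\ell,2^j\}+\frac{\ell\,\omega(K)}{2K}\le\omega(\ell).$$

*Step 3: the last columns stay hidden.* Divide the calls into $N$ phases of length $2^i$, and regard $\hat x$ as an extra query in phase $N$. Consider an auxiliary run with the same $U$ and the same random seed, in which $\theta^k_m$ is also set to zero whenever call $k$ is in phase $p$ and $m\ge p$.

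For such a call, (A.2) shows that $G_k^j$ is determined by $u_k$ and $U_1,\dots,U_{p+n_j-1}$. It is delivered in phase $p+n_j$. By induction, every query and answer in phase $p$ of the auxiliary run is determined by the seed and $U_1,\dots,U_{p-1}$.

Given these, each $U_m$ with $m\ge p$ is uniform on the unit sphere of a subspace of dimension at least $d-2N$. For a query $u$ in phase $p$, Chebyshev's inequality gives

$$\mathbb P\big(|\langle U_m,u\rangle|>\eta\big)\le\frac{2D^2}{\eta^2(d-2N)}.$$

There are at most $2N(K+1)$ such events. For large $d$, with probability at least $1/2$ none of them occurs. In that case the auxiliary and actual runs coincide, by induction on $k$. Moreover $|\langle U_m,\hat x\rangle|\le\eta$ for all $m\ge N$, so

$$f(\hat x)\ge a_N(U^\top\hat x)-\frac\gamma2\ge-\kappa\eta-\frac\varepsilon2-\frac\gamma2\ge-\frac\varepsilon2-\gamma.$$

By (A.3), the expected gap averaged over $U$ is at least $\varepsilon/4$. The same bound therefore holds for some fixed $U$.

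*Step 4: two further instances.* First take $i=0$, $\varepsilon=P_0/2$ and $v_p=\kappa\mathbf e_p$, with $\kappa,\gamma,\eta$ given by the same formulas. Answer without delay, so that $g_k=U\nabla\phi(\theta^k)$. Each error has norm at most $\omega(K)/(2K)$, which is admissible. Each phase now contains one call, and in the auxiliary run the $p$-th query is determined by the seed and $U_1,\dots,U_{p-1}$.

The last answer could reveal $U_N$, so in this instance we use $N=K+1$ pieces and reduce $\varepsilon$ to $P_0/8$, treating $\hat x$ as the only query of phase $K+1$. The smoothness bound $2N^2\varepsilon/D^2\le L$ still holds. Step 3 then forces an expected gap of $P_0/32$.

Second, take $f_\pm(x)=\pm\omega(K)x^{(1)}/K$, where $x^{(1)}$ is the first coordinate, and always answer zero. This is admissible by concavity. The two gaps sum to $2\sqrt2\,Q_J$ at every point, so one of the two functions forces an expected gap of at least $Q_J$.

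*Step 5: comparison with $\mathcal R_K$.* If $P_0\ge Q_0$, then $\mathcal R_K\le2P_0$. If $P_J<Q_J$, then $\mathcal R_K\le2Q_J$. Otherwise some $i<J$ has $P_i<Q_i$ and $P_{i+1}\ge Q_{i+1}$, and then

$$\mathcal R_K\le2P_{i+1}=8\min\{P_i,Q_i\}.$$

In every case an expected gap of $\mathcal R_K/768$ is forced. □

*Proof of Theorem 6.1(a).* The first instance in Step 4 satisfies Assumption 3.3 and forces a gap of $LD^2/(32K^2)$.

For the noise term, let $\chi_{1-K},\dots,\chi_K$ be independent standard Gaussians. Let $\mathcal F_s$ be generated by the seed and the $\chi_k$ with $k\le s$. Take $c_j$ from Lemma B.1 with $i=0$. We use errors along the first coordinate, of either of the forms

$$\xi_k=\sigma\chi_k\qquad\text{or}\qquad\xi_k=\sum_{j=0}^Jc_j2^{-j/2}\sum_{r=0}^{2^j-1}\chi_{k-r}.$$

The first clearly satisfies Assumption 3.3. In the second, the $j$-th summand has $L^2$ norm $c_j$, and its conditional mean given $\mathcal F_s$ vanishes once $k-s\ge2^j$. Hence $\|\xi_k\|_{L^2}\le\sum_jc_j\le\sigma$, and the left side of (1.3) is at most $\sum_jc_j\min\{\ell,2^j\}\le\omega(\ell)$.

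Both errors are linear filters of $\chi$. The sum $S$ of the coefficients is $\sigma$ for the first and at least $\Gamma_0/6$ for the second. Choose one with $S\ge\Gamma/7$, and set

$$\delta=\frac1{2\sqrt{2K}},\qquad f_\pm(x)=\pm\delta S\,x^{(1)}.$$

The answers under $f_\pm$ are obtained by applying the filter to $\chi\pm\delta\mathbf 1$. The means of these two Gaussian vectors are at distance $1$. By Pinsker's inequality, the two laws of $\hat x$ have total variation distance at most $1/2$.

The two gaps are nonnegative and sum to $2\sqrt2\,\delta SD$ at every point. Integrating against the common part of the two laws shows that the expected gaps sum to at least $\sqrt2\,\delta SD$. One of them is therefore at least $SD/(4\sqrt K)\ge D\Gamma/(28\sqrt K)$. Taking the worse of this instance and the first proves (a). □

## B Technical Lemmas

*Proof of Proposition 3.5.* By (3.1) and Jensen's inequality,

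$$\frac1{|I|}\int_I\langle W_I-Y_t,Z_t-x^*\rangle\,\mathrm dt\le F(x^*,W_I)-F(x^*,\bar Y_I)-\frac{r_I}2.$$

The anchor $W_{I^+}$ is a convex combination of $\bar Y_I$ and $0$, so

$$\beta_{I^+}F(x^*,W_{I^+})\le\beta_IF(x^*,\bar Y_I)+(\beta_{I^+}-\beta_I)D^2.$$

Multiply the first inequality by $\beta_I$ and sum over the level, using the second to telescope. The first block has $F(x^*,W_I)\le D^2$, and the last has $F(x^*,\bar Y_I)\ge0$. □

*Proof of Proposition 3.6.* Let $C_t^j=\nabla h^*(W_I)$, where $I$ is the block of level $j$ containing $t$. Since $C^J_t=z_0$,

$$x^*-Z_t=(C_t^0-Z_t)+\sum_{j=0}^{J-1}(C_t^{j+1}-C_t^j)+(x^*-z_0).$$

We pair each term with $\zeta_t$, integrate and take expectations. By Cauchy–Schwarz, the first term contributes at most $K^{3/2}\sigma m_0$. The last term is deterministic and contributes at most $\sqrt2DK\omega(K)=\sqrt2K^{3/2}D\sigma_J$.

On a block $I$ of level $j$, the vector $C^{j+1}_t-C^j_t$ is constant and $\mathcal F_I$-measurable. We may therefore replace $\int_I\zeta_t\,\mathrm dt$ by its conditional expectation. There are $K2^{-j}$ such blocks, so Cauchy–Schwarz and (3.4) bound the contribution by

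$$(K2^{-j})^{1/2}K\omega(2^j)\Big(2^{-j}\,\mathbb E\int_0^K\|C_t^{j+1}-C_t^j\|^2\,\mathrm dt\Big)^{1/2}\le K^{3/2}\sigma_j\big(m_j+\sqrt2\,m_{j+1}\big).$$

The last step is the triangle inequality through $Z_t$. In the sum of all contributions, the coefficient of $m_j$ is at most $K^{3/2}\rho_j$, which proves the bound.

It remains to derive (3.4) from Assumption 3.3. The first condition is immediate. For $I=(s,s+\ell]$, we have

$$\int_It\xi_t\,\mathrm dt=s\int_I\xi_t\,\mathrm dt+\int_I\int_r^{s+\ell}\xi_t\,\mathrm dt\,\mathrm dr,\qquad\sum_{k\in I}k\xi_k=s\sum_{k\in I}\xi_k+\sum_{r\in I}\sum_{k=r}^{s+\ell}\xi_k.$$

Each right side combines error sums over subintervals of $I$, with nonnegative weights totalling $s+\ell\le K$. By the tower property and monotonicity of $\omega$, the conditional mean of each such sum given $\mathcal F_s$ has $L^2$ norm at most $\omega(\ell)$. Minkowski's inequality gives the second condition. □

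**Lemma B.1.** Let $\omega$ be concave and nondecreasing with $\omega(0)=0$, and let $0\le i\le J$. There are $c_i,\dots,c_J\ge0$ such that

$$\sum_{j=i}^Jc_j\min\{\ell,2^j\}\le\omega(\ell)\quad\text{for all }\ell\ge0,\qquad\sum_{j=i}^Jc_j2^{j/2}\ge\frac{\Gamma_i}6.$$

*Proof.* Interpolate $\omega$ linearly at $0,2^i,2^{i+1},\dots,2^J$, and continue the interpolant as a constant. The result is concave, nondecreasing and at most $\omega$. It equals $\sum_jc_j\min\{\ell,2^j\}$, where $c_j\ge0$ is the drop in its slope at $2^j$. Since it agrees with $\omega$ at the nodes,

$$\Gamma_i=\sum_{j=i}^Jc_j2^{j/2}\sum_{j'=i}^J2^{-|j-j'|/2}\le(3+2\sqrt2)\sum_{j=i}^Jc_j2^{j/2}\le6\sum_{j=i}^Jc_j2^{j/2}.\qquad□$$
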